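\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ttrue}{\theta^\natural}
\newcommand{\that}{\hat\theta}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Hu}{\overline{H}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{A Universal Gaussian Width Bound for\\ Constrained Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian width bounds for constrained maximum likelihood in a generalized linear model involve a curvature constant and a noise level, both of which depend on the model and the signal. We show that for a Gaussian design neither is needed. For a class of convex constraints that includes subspaces and the usual positivity and shape cones, the squared Hellinger error is at most $C(\omega^2+\log^3 n)/n$, where $\omega$ is a Gaussian width. One constant $C$ serves all exponential families and all signal strengths. For arbitrary constraint sets and approximate maximizers, we prove the same rate up to one logarithmic factor, and show that this factor is necessary. We also obtain Euclidean error bounds under matched and mismatched norm constraints.
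\end{abstract}

\section{Introduction}

Consider a generalized linear model (GLM) with a Gaussian design. We observe $n$ independent pairs $(a_i,y_i)$, where $a_i\sim N(0,I_p)$ and, given $a_i$, the response $y_i$ has density $q_{\ip{a_i}{\ttrue}}$. The $q_\eta$, $\eta\in\R$, are positive densities with respect to a measure on a subset of $\R$. We assume throughout that
\begin{itemize}
\item[(C)] $\log q_\eta(y)$ is concave in $\eta$;
\item[(M)] $q_{\eta'}(y)/q_\eta(y)$ is non-decreasing in $y$ whenever $\eta'>\eta$.
\end{itemize}
Both hold in every canonical GLM, $q_\eta(y)=e^{\eta y-b(\eta)}$. They also hold in probit regression and in linear regression with a positive log-concave noise density. Given a set $\G\subseteq\R^p$, the constrained maximum-likelihood (ML) estimator is
\[
\that\in\arg\min_{\theta\in\G}f_n(\theta),\qquad f_n(\theta):=-\frac1n\sum_{i=1}^n\log q_{\ip{a_i}{\theta}}(y_i).
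\]
The dimension $p$ may be much larger than $n$.

For canonical GLMs, Li, Hsieh, Zerbib and Cevher \cite{LHZC} give an $\ell_2$-error bound of order $\sigma_{\max}\,\omega/(\mu\sqrt n)$. Here $\omega$ is the Gaussian width of the feasible cone, $\sigma_{\max}^2$ is the largest variance of a response, and $\mu$ is an assumed restricted strong convexity (RSC) constant. The formula is common to all models, but $\sigma_{\max}$ and $\mu$ are not. In Poisson regression $\sigma_{\max}$ diverges with $n$, and in logistic regression $\mu$ vanishes as the signal grows.

Can the width stand alone? That is, is there a squared error bound $C\omega^2/n$ with \emph{one} constant for all GLMs and all signals? Such a bound must use a loss that is unaffected by rescaling $\eta$, and we use the Hellinger distance. Our answers are as follows.
\begin{itemize}
\item For every $\G$, the bound holds up to a logarithmic factor, for all parameters that fit the data as well as $\ttrue$ does (Section \ref{sec_any}). The width is measured orthogonally to $\ttrue$.
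\item For the exact maximizer over a suitable convex set, that factor disappears (Section \ref{sec_exact}). This is our main result.
\item For norm balls, matched or mismatched, we obtain Euclidean bounds (Section \ref{sec_ball}), which we make explicit for Poisson and logistic regression (Section \ref{sec_appl}).
\item The logarithm is necessary if either convexity or exact maximization is dropped. The bounds also fail for the ordinary width of the feasible cone, and for Rademacher designs (Section \ref{sec_sharp}).
\end{itemize}

\section{Related Works}

The analyses in \cite{LHZC,NRWY} rest on RSC, and those in \cite{PV} concern least squares rather than ML. Their constants depend on the model. So do the asymptotic results in \cite{SAH,SC}, where the model and the signal strength are held fixed.

Finite-sample bounds with explicit dependence on the signal strength have been obtained one model at a time. For unconstrained logistic regression, Chardon, Lerasle and Mourtada \cite{CLM} proved the excess risk bound $C(p+\log(1/\delta))/n$ under a sharp condition on $n$, improving on \cite{KG}; see also \cite{CM,HM}. The unconstrained Poisson model is studied in \cite{LR}, and an iterative method for sparse binary regression in \cite{MM}. Over arbitrary designs, the logistic likelihood ratio can be of order $p\log(en/p)$ \cite{CPZ}. These results are stated in terms of dimension or sparsity.

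The closest result with constants free of the model is due to Baraud and Chen \cite{BC}. For any design and any exponential family, they bound the squared Hellinger risk of a $\rho$-estimator by $CV\log(en/V)/n$, where $V$ is a VC dimension. This does not cover the ML estimator. Moreover, $V$ is of order $p$ whenever $\G$ has an interior point, however small its width. Classical Hellinger bounds for ML estimators \cite{WS} require a bracketing entropy, which depends on the model.

We use several known ideas. These are Gordon's comparison theorem \cite{Gor}, its reversal by convex duality \cite{Sto,TOH}, fractional moments of the likelihood ratio \cite{WS}, and sample compression \cite{LW}. The first example in Section \ref{sec_sharp} was suggested by the negative perceptron \cite{MZZ}.

\section{A Framework Without Curvature}\label{sec_frame}

We take $n\ge4$, $p\ge2$ and $\delta\in(0,1/2)$. The letters $c,C$ denote positive \emph{absolute} constants, which may change from line to line. The norm $\norm\cdot$ is Euclidean, with unit ball $\B$. The feasible set is $\F:=\G-\ttrue$.

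Write $\ttrue=\beta e$ with $\beta\ge0$ and $\norm e=1$, and let $P$ be the projection onto $e^\perp$. To each $v\in\R^p$ we attach the point $w=(s,\tau):=(\ip ve,\norm{Pv})$ of the upper half-plane.

\begin{defn}
Let $x,g$ be independent standard Gaussian variables, and let $G\sim N(0,I_p)$. Define
\begin{gather*}
H_\eta(u)^2:=\int(\sqrt{q_{\eta+u}}-\sqrt{q_\eta})^2,\qquad h(v)^2=h(s,\tau)^2:=\E H_{\beta x}(sx+\tau g)^2,\\
\omega(\mathcal C):=\E\sup_{v\in\mathcal C\setminus\{0\}}\frac{\ip Gv_+}{\norm v}.
\end{gather*}
\end{defn}

Thus $h(v)$ is the Hellinger distance between the laws of $(a_1,y_1)$ under $\ttrue$ and $\ttrue+v$, and $\omega(\mathcal C)$ is the Gaussian width of the cone of rays through $\mathcal C$. By Scheff\'e's lemma, $H_\eta$ and $h$ are continuous.

\subsection{Basic Idea}

Let $A$ have rows $a_i$, and put
\[
x_i:=\ip{a_i}e,\qquad \ell_i(u):=\log\frac{q_{\beta x_i+u}(y_i)}{q_{\beta x_i}(y_i)},\qquad F(z):=-\sum_{i=1}^n\ell_i(z_i).
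\]
Then $F$ is convex and $F(Av)=n(f_n(\ttrue+v)-f_n(\ttrue))$. In vector expressions, $x=(x_i)$, and $g\sim N(0,I_n)$ and $G$ are independent of each other and of the data. The first step replaces $Av$ by a perturbation of $sx+\tau g$.

\begin{lem}\label{lem_gordon}
The following hold conditionally on $(x,y)$.

(a) Let $U_v\subseteq\R^n$, $v\in V$, be closed convex sets. Suppose that $V$ is countable, or that $V$ is closed and $U_v$ does not depend on $v$. Then
\[
\Pb(\exists v\in V:Av\in U_v)\le2\Pb\bigl(\exists v\in V:\dist(sx+\tau g,U_v)\le\ip G{Pv}_+\bigr).
\]

(b) If $\mathcal Q\subseteq\{(v,z)\in\R^p\times\R^n:\norm{Pv}\le1\}$ is convex, then
\[
\Pb(Av\ne z\text{ on }\mathcal Q)\le2\Pb\bigl(\norm{sx+g-z}\ge\ip G{Pv}\text{ on }\mathcal Q\bigr).
\]
\end{lem}

By (a), it suffices to study the vectors $sx+\tau(g+u)$, where an adversary chooses $u$ with $\norm u$ at most about $\omega(P\F)$. We charge the adversary separately for each observation.

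\subsection{A Single Observation}

Fix $\kappa\ge1$, and define the weights and costs
\[
k_i:=\min\{\kappa,\max\{1,|g_i|\}\},\qquad \pi_i(u):=u^2+\min\{1,k_i^2u^2\}.
\]
For a scale $T\ge0$, let
\begin{gather*}
M_i(w,T):=\sup_{u\in\R}\exp\bigl(\tfrac14\ell_i(sx_i+\tau g_i+Tu)-\Lambda\pi_i(u)\bigr),\\
\Psi(w,T):=1-\E M_1(w,T).
\end{gather*}
The next lemma replaces both the RSC condition and the variance bound.

\begin{lem}\label{lem_one}
There is an absolute constant $\Lambda$ for which
\begin{align}
\Psi(w,\tau)&\ge c\,h(s,\tau/2)^2,\label{eq_a}\\
\Psi(w,\tau)&\ge c\,h(s,\tau)^2-Ce^{-\kappa^2/2},\label{eq_b}
\end{align}
and, whenever $T\ge\tau$ and $T>0$,
\begin{equation}
\Psi(w,T)\ge c\,h(s/2,\tau/2)^2-C\,\E\bigl[H_{\beta x}(Tg/2)^2e^{-(sx/T)^2/3}\bigr].\label{eq_c}
\end{equation}
\end{lem}

\subsection{Uniformity in the Half-Plane}

The point $w$ may range over arbitrarily many scales, and we have no smoothness with which to build a net. We use the vertices of a data-dependent polygon instead. Polygons are compact and convex, and may be segments or points.

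\begin{lem}\label{lem_plane}
Let $\Omega$ be the closed upper half-plane or a segment in it. Let $T\ge0$ be affine on $\Omega$, and let $\psi:\Omega\to[0,1]$. Suppose that every polygon $\Pi\subseteq\Omega$ has a vertex $w^*$ with $\Psi(w^*,T(w^*))\ge\sup_\Pi\psi$. Let $K\ge\log(n/\delta)$. Then, with probability at least $1-\delta$,
\[
F(sx+\tau g+T(w)u)>2n\psi(w)-CK
\]
for all $w\in\Omega$ and all $u\in\R^n$ with $\sum_i\pi_i(u_i)\le K$.
\end{lem}

\section{Error Bound for an Arbitrary Constraint Set}\label{sec_any}

\begin{thm}\label{thm_any}
Let $\G$ be any set, and let $D:=\omega(P\F)^2+\log(n/\delta)$. With probability at least $1-\delta$, every $v\in\F$ satisfies
\begin{align}
f_n(\ttrue+v)-f_n(\ttrue)&\ge c\,h(v)^2-C\frac Dn\log\Bigl(e+\frac nD\Bigr),\label{eq_log}\\
f_n(\ttrue+v)-f_n(\ttrue)&\ge c\,h(v-Pv/2)^2-C\frac Dn.\label{eq_half}
\end{align}
\end{thm}

If $\ttrue\in\G$, the left-hand sides are non-positive at $\that-\ttrue$, and we obtain two error bounds. For an approximate maximizer, its optimization error is added to them. Inequality (\ref{eq_half}) also bounds the log-likelihood ratio statistic over $\G$ by $CD$, in every GLM.

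The width is easy to evaluate for scale-invariant constraints containing $\ttrue\ne0$. For $k$-sparse vectors, $P\F$ consists of $2k$-sparse vectors, so $\omega(P\F)^2\le Ck\log(ep/k)$. For $d\times d$ matrices of rank at most $k$, we similarly get $Ckd$ \cite{Ver}. If $\G$ is a convex cone, then $P\F\subseteq\G+\R\ttrue$ lies in the feasible cone, so $\omega(P\F)\le\omega(\F)$.

\section{Effect of Exact Maximization}\label{sec_exact}

Theorem \ref{thm_any} compares a parameter only with $\ttrue$. By comparing $\that$ with the other feasible points as well, we remove the logarithmic factor without halving any part of the error.

\begin{thm}\label{thm_exact}
Assume that the concavity in (C) is strict, as it is in every non-degenerate canonical GLM. Let $\G\ni\ttrue$ be closed and convex, with $(I-P)\G\subseteq\G$. With probability at least $1-\delta$, every constrained ML estimator satisfies
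\[
h(\that-\ttrue)^2\le C\,\frac{\omega(P\F)^2+\log^3(n/\delta)}{n}.
\]
\end{thm}

The last hypothesis says that $\G$ contains its projection onto the line through $\ttrue$. For $\ttrue\ne0$, it holds for subspaces, for convex subcones of the orthant or of the positive semidefinite cone, and for their intersections with centered Euclidean balls. For any other closed convex cone, intersecting with a half-space shows that the bound holds whenever $\ip{\that}{\ttrue}\ge0$.

For example, let $\G$ be the cone of non-negative non-decreasing sequences, and let $\ttrue\ne0$ have $k$ constant pieces. Then $\omega(\F)^2\le k\log(ep/k)$ \cite{Bel}. Hence the rate $k\log(ep/k)/n$ holds, up to the additive term, in every canonical GLM and at every signal strength.

The proof shows that, at the optimal value of the likelihood, the adversary's vector $u$ is close to a monotone function of $g$. Such a vector cannot concentrate its budget on the few observations with large $|g_i|$.

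\section{Matched and Mismatched Norm Constraints}\label{sec_ball}

If $\G$ is a norm ball, then $P\F$ contains a neighborhood of the origin in $e^\perp$, and its width is of order $\sqrt p$. We therefore shrink the direction of $\ttrue$ rather than removing it. For $\gamma\in(0,1]$, let $S_\gamma:=P+\gamma(I-P)$.

\begin{thm}\label{thm_ball}
Let $\G$ be any set, let $t>0$, and put $r:=\min\{h(v):\norm{S_\gamma v}=t\}$. Suppose that
\begin{gather}
\E\bigl[H_{\beta x}(tg)^2e^{-x^2/(3\gamma^2)}\bigr]\le c\,r^2,\label{eq_adm}\\
nr^2\ge C\bigl(\omega(S_\gamma\F\setminus t\B)^2+\log(n/\delta)\bigr).\notag
\end{gather}
Then, with probability at least $1-\delta$, every $\theta\in\G$ with $f_n(\theta)\le f_n(\ttrue)$ satisfies $\norm{S_\gamma(\theta-\ttrue)}\le3t$.
\end{thm}

Removing $t\B$ accommodates a mismatched constraint, as in \cite{LHZC}. Condition (\ref{eq_adm}) compares two-dimensional integrals and does not involve $\G$. It asks that the observations with $|x_i|\lesssim\gamma$ carry a small share of the information.

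\section{Applications}\label{sec_appl}

Each conclusion in this section holds with probability at least $1-\delta$, simultaneously for all $\theta\in\G$ with $f_n(\theta)\le f_n(\ttrue)$.

\begin{cor}\label{cor_poisson}
Consider Poisson regression, and let $J(t):=\E\min\{1,t^2e^{\beta x}\}$. If $t\le1$ and $nJ(t)\ge C(\omega(\F\setminus t\B)^2+\log(n/\delta))$, then $\norm{\theta-\ttrue}\le Ct$.
\end{cor}

Let $D=\omega(\F)^2+\log(n/\delta)$. Since $J(e^{-\beta z/2})\ge\Pb(x>z)$, the error is at most $Ce^{-\beta z/2}$, where $z\ge0$ solves $\Pb(x>z)=CD/n$. Thus $n\ge CD$ observations suffice at every signal strength, and a stronger signal improves the bound exponentially. Also, $J(t)\ge t^2e^{\beta^2/2}/2$ for $t\le e^{-\beta^2/2}$. Hence the error is at most $Ce^{-\beta^2/4}\sqrt{D/n}$ once $n\ge Ce^{\beta^2/2}D$.

\begin{cor}\label{cor_logit}
Consider logistic regression with $\beta\ge1$.

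(a) With $D$ as in Theorem \ref{thm_any}, the angle between $\theta\ne0$ and $\ttrue$ is at most $C(\sqrt{D/(\beta n)}+D/n)$.

(b) If $t\le1$ and $nt^2\ge C\beta(\omega(S_{1/\beta}\F\setminus t\B)^2+\log(n/\delta))$, then $\norm{S_{1/\beta}(\theta-\ttrue)}\le Ct$.
\end{cor}

Part (a) extends the two low-temperature regimes of \cite{HM} to every constraint set, with no logarithmic factor multiplying the width. For sparse vectors, the bound in \cite{MM} carries such factors, although that estimator is computable in polynomial time.

\section{Sharpness of the Bounds}\label{sec_sharp}

The order $\omega^2/n$ is already attained by least squares on a subspace. The following examples concern the other features of our results.

\begin{prop}\label{prop_sharp}
For every large $n$, there are canonical GLMs and constraint sets for which the following hold with probability at least $0.9$.

(a) The set $\G$ satisfies the hypotheses of Theorem \ref{thm_exact} and $\omega(P\F)^2\le C\sqrt n$, but some $v\in\F$ has $F(Av)<0$ and $h(v)^2\ge c\log n/\sqrt n$. On a compact non-convex subset of $\G$ containing $\ttrue$, the exact maximizer has this error.

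(b) The set $\G$ is convex and $\omega(\F)\le2$, but some $v\in\F$ has $F(Av)<0$ and $h(v)^2\ge c/\sqrt n$.

(c) The design has Rademacher entries, $h$ is defined for that design, and $\omega(P\F)\le3$, but some $v\in\F$ has $F(Av)<0$ and $h(v)\ge c$.
\end{prop}

By (a), the logarithm in (\ref{eq_log}) is necessary. In particular, Theorem \ref{thm_exact} cannot be derived from the inequality $f_n(\that)\le f_n(\ttrue)$ alone.

\section{Discussion}

Our bounds contain the additive terms $\log(n/\delta)$ and $\log^3(n/\delta)$. They are negligible when the width is large, but for logistic regression in small dimension the bound of \cite{CLM} is sharper. We do not know whether they can be reduced to $\log(1/\delta)$. We also do not know whether Theorem \ref{thm_exact} holds without the condition $(I-P)\G\subseteq\G$, which is used only in (\ref{eq_double}).

\appendix

\medskip
In the proofs we allow a failure probability $C\delta$, since replacing $\delta$ by $\delta/C$ changes only the constants.

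\section{Proof of Lemma \ref{lem_gordon}}

We use the following form of Gordon's theorem \cite{Gor}. Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for any thresholds $t_{ij}$,
\[
\Pb(\exists i\,\forall j:X_{ij}<t_{ij})\le\Pb(\exists i\,\forall j:Y_{ij}<t_{ij}).
\]
Write $Av=sx+BPv$, where $B$ is a standard Gaussian matrix independent of $(x,y)$. Let $g_0$ be a further standard Gaussian variable. For unit $\xi\in\R^n$ and $\tau\ge\norm{Pv}$, take
\[
X=\ip\xi{BPv}+\tau g_0,\qquad Y=\tau\ip\xi g+\ip G{Pv}.
\]
The difference of the covariances is $(1-\ip\xi{\xi'})(\tau\tau'-\ip{Pv}{Pv'})\ge0$. Hence $\xi$ may serve as the index $i$, and so may $v$ when $\tau=\norm{Pv}$. Restricting to $g_0\le0$ removes $g_0$ at the price of a factor $2$.

(a) First let $V$ be finite. We may assume that no $U_v$ is empty or equal to $\R^n$. Let $\sigma_v$ be the support function of $U_v$. Choose unit vectors $\xi_1,\xi_2,\dots$ with $\dist(z,U_v)=\sup_j(\ip{\xi_j}z-\sigma_v(\xi_j))_+$ for all $z$ and $v$. Apply the theorem with $i=v$, $j\le m$, and thresholds $\sigma_v(\xi_j)-s\ip{\xi_j}x+1/m$. Letting $m\to\infty$ and replacing $G$ by $-G$ gives the claim. Countable $V$ follows by monotone convergence.

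For compact $V$ and a fixed $U$, apply this to a countable dense subset of $V$ and the $\epsilon$-neighborhood of $U$, and let $\epsilon\to0$. A closed $V$ is an increasing union of compact sets.

(b) Fix a finite subset of $\mathcal Q$. If $Av\ne z$ on $\mathcal Q$, the convex hull of the corresponding vectors $Av-z$ misses $0$. So some $\xi$ from a fixed countable dense set of unit vectors has $\ip\xi{Av-z}<0$ for all of them. Apply the theorem with $i=\xi$ and $\tau=1$. The resulting inequality $\ip\xi{sx+g-z}+\ip G{Pv}<0$ implies $\norm{sx+g-z}\ge\ip G{Pv}$. Now let the finite subset increase to a dense one. \qed

\section{Proof of Lemma \ref{lem_one}}

Condition on $x$, and let $\eta=\beta x$ and $y\sim q_\eta$. Write $L(u)=q_{\eta+u}(y)/q_\eta(y)$, $\ell=\log L$ and $H=H_\eta$. Then $\E L(u)=1$ and $\E\sqrt{L(u)}=1-H(u)^2/2$.

\paragraph{Step 1: Consequences of (M).}
Let $0<u<u'$ and $\phi=\sqrt{L(u)}$. The function $1/\phi$ is non-increasing in $y$, and $q_{\eta+u'}$ is stochastically larger than $q_{\eta+u}$. Hence
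\[
2\E\sqrt{L(u')}\le\E\phi+\E[L(u')/\phi]\le\E\phi+\E[L(u)/\phi]=2\E\sqrt{L(u)}.
\]
The negative side is symmetric. So $H(u)$ is non-decreasing in $|u|$ on each side of $0$, and $h$ is non-decreasing along rays.

Let $t(u)\ge1$ be continuous. The sets $\{y:L(u)>t(u)\}$ with $u>0$ are upper sets, and are therefore nested. The probability of their union is the supremum of their probabilities, and likewise for $u<0$. Moreover,
\begin{equation}
\Pb(L(u)>t)\le1/t,\qquad\Pb(L(u)>t)\le2H(u)^2/t\quad\text{for }t\ge16.\label{eq_markov}
\end{equation}
In particular,
\begin{equation}
\Pb(\sup\nolimits_u\ell(u)>t)\le2e^{-t}.\label{eq_sup}
\end{equation}

If $T=\tau=0$, then (\ref{eq_a}) and (\ref{eq_b}) follow from $\E L^{1/4}\le1-H^2/4$. Otherwise, rescale the argument of $L$ so that $T=1$, and put
\[
\Hl:=\min\{H(2),H(-2)\},\qquad\Hu^2:=\E H(g/2)^2.
\]
By monotonicity, $H(u)^2\le\Hu^2/\Pb(g\ge2|u|)\le Ce^{3u^2}\Hu^2$.

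\paragraph{Step 2: Near the origin.}
For $|z|\le1$, let $N_z:=\sup_uL(u)^{1/4}e^{-(u-z)^2}$. We claim that
\begin{equation}
\E N_z\le1+C\Hl\,\Hu.\label{eq_N}
\end{equation}
By nestedness and (\ref{eq_markov}), for $t\ge2$,
\[
\Pb(N_z>t)\le4t^{-4}\sup_uH(u)^2e^{-4(u-z)^2}\le C\Hu^2t^{-4}.
\]
Hence $\E[N_z^2;N_z>2]\le C\Hu^2$.

By symmetry, assume $\Hl=H(2)$. For $j=1,2$, the variable $X_j:=\sqrt{L(j)}-1$ satisfies $\E X_j^2=-2\E X_j\le\Hl^2$. So the event $E:=\{|\ell(1)|\le1,\,|\ell(2)|\le1\}$ has $\Pb(E^c)\le C\Hl^2$. By the Cauchy--Schwarz inequality,
\[
|\E[X_j;E]|\le C\Hl^2,\qquad\E[N_z;E^c]\le2\Pb(E^c)+C\Hl\,\Hu\le C\Hl\,\Hu.
\]
Let $d_0=2\ell(1)-\ell(2)\ge0$ and $d_1=\ell(2)-\ell(1)$. Concavity gives $\ell(u)\le d_0+d_1u$ outside $(1,2)$, and $\ell(u)\le u\ell(1)\le2d_0+d_1u$ inside. Therefore, on $E$,
\[
N_z\le\exp(d_0/2+zd_1/4+d_1^2/64)\le1+b_1X_1+b_2X_2+C(X_1^2+X_2^2),
\]
by Taylor's theorem, with deterministic $|b_j|\le C$. Thus $\E[N_z;E]\le1+C\Hl^2$, which proves (\ref{eq_N}).

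\paragraph{Step 3: A fixed point $z$.}
Let $\Lambda\ge16$ and $k\ge1$. Write $[z]_a:=\mathrm{sign}(z)(|z|-a)_+$, and define
\[
M(z):=\sup_u\exp\bigl(\ell(z+u)/4-\Lambda u^2-\Lambda\min\{1,k^2u^2\}\bigr).
\]
We claim that, with $C$ independent of $\Lambda$ and $k$,
\begin{equation}
\E M(z)\le1-\tfrac16H([z]_{1/k})^2+C\Hl\,\Hu\,e^{-\Lambda z^2/2}.\label{eq_M}
\end{equation}
Put $\epsilon=4/\sqrt\Lambda\le1$. If $|z|<\epsilon/k$, the claim follows from $M(z)\le N_z$ and (\ref{eq_N}). By symmetry, it remains to treat $z\ge\epsilon/k$. Let $z'=z-\epsilon/(2k)$, so that $z'\ge z/2\ge\epsilon/(2k)$. We split the supremum into three ranges.

\emph{(i) $z+u=4\alpha z'$ with $\alpha\in[1/4,1]$.} Concavity gives $\ell(z+u)/4\le\alpha\ell(z')$. Let $\alpha_0=z/(4z')\in[1/4,1/2]$, and let $\mathrm{kl}$ denote the binary relative entropy. Then
\[
\Lambda\min\{1,k^2u^2\}\ge16(\alpha-\alpha_0)^2\ge\frac{2(\alpha-\alpha_0)^2}{\alpha_0(1-\alpha_0)}\ge2\,\mathrm{kl}(\alpha,\alpha_0).
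\]
By the Gibbs variational inequality, this range contributes at most
\[
Y:=\bigl(1-\alpha_0+\alpha_0\sqrt{L(z')}\bigr)^2.
\]
Note that $Y\ge1/4$ and $\E Y=1-\alpha_0(1-\alpha_0)H(z')^2\le1-\frac3{16}H(z')^2$.

\emph{(ii) $z+u\in[0,z']$.} The cost is at least $4$. With $Y':=\sup_{[0,z']}L^{1/4}$, the contribution is at most $1/4+e^{-4}(Y'-2)_+$. Nestedness and (\ref{eq_markov}) give $\E(Y'-2)_+\le H(z')^2/12$.

\emph{(iii) $z+u\notin[0,4z']$.} Here $|u|\ge z$ and $|z+u|\le2|u|$, so the cost is at least $16+\Lambda z^2/2+(z+u)^2$. Since $N_0\ge1$, the contribution is at most $1/4+e^{-\Lambda z^2/2}(N_0-1)$.

Altogether, $M(z)\le Y+e^{-4}(Y'-2)_++e^{-\Lambda z^2/2}(N_0-1)$. Taking expectations and using $z'\ge[z]_{1/k}$ gives (\ref{eq_M}).

\paragraph{Step 4: Averaging over $g$.}
Let $T=\tau$. In the rescaled units, the predictor is $Z=m+g$ with $m=sx/T$. Take $k=\min\{\kappa,\max\{1,|g|\}\}$, and put $\Sigma:=\E H([Z]_{1/k})^2\ge\E H([Z]_1)^2$. Each superlevel set of $H^2$ consists of at most two half-lines, so a comparison of tail probabilities gives a comparison of expectations of $H^2$.

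Since $\Pb(|Z|\ge3)\ge c$, we have $\Hl^2\le C\Sigma$. The density of $g/2$ is at most $2e^{2(|m|+1)^2/3}\le Ce^{0.8m^2}$ times that of $Z\pm1$, so $\Hu^2\le Ce^{0.8m^2}\Sigma$. Finally, $\E e^{-\Lambda Z^2/2}\le\Lambda^{-1/2}e^{-0.4m^2}$. The last term of (\ref{eq_M}) therefore averages to at most $C\Lambda^{-1/2}\Sigma$, whatever the value of $m$. Fix $\Lambda$ so large that
\[
1-\E M(Z)\ge\Sigma/12.
\]
For all real $a$,
\begin{align*}
\Pb(g/2>a)&\le C\,\Pb(g-1>a),\\
\Pb(g>a)&\le C\,\Pb(g-1/k>a)+e^{-\kappa^2/2}.
\end{align*}
The second inequality is clear for $a\le1$ and for $a\ge\kappa$. For the remaining $a$, use $\Pb(g>a+1/a)\ge c\,\Pb(g>a)$. Integrating over the levels of $H^2\le2$, and then over $x$, gives (\ref{eq_a}) and (\ref{eq_b}).

For (\ref{eq_c}), take $Z=m+(\tau/T)g$. If $|z|\ge2$ then $H([z]_1)\ge H(z/2)$, and if $|z|<2$ then $H(z/2)\le C\Hu$. As $\Lambda$ is now fixed, (\ref{eq_M}) implies
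\[
\E M(z)\le1-\tfrac16H(z/2)^2+C\Hu^2e^{-\Lambda z^2/2}.
\]
It remains to note that $\E e^{-\Lambda Z^2/2}\le e^{-m^2/3}$. \qed

\section{Proof of Lemma \ref{lem_plane}}

By exhaustion, we may assume that $\Omega$ is a rectangle or a segment, and so is defined by four affine inequalities. Let $\ell_i^*:=\sup_u\ell_i(u)$. By (\ref{eq_sup}), $\max_i\ell_i^*\le2K$ with probability at least $1-\delta/2$. We work on this event.

Suppose that the conclusion, with constant $C_1$, fails at $(w,u)$. The values $\ell_i(sx_i+\tau g_i+T(w)u_i)$ then sum to at least $C_1K-2n\psi(w)\ge-2n$, so each lies in $[-4nK,2K]$. Round them down to multiples $\lambda_i$ of $1/n$, and round the costs $\pi_i(u_i)$ up to multiples $\rho_i$ of $1/n$. Let $r_i\ge0$ solve $\pi_i(r_i)=\rho_i$, and define
\[
\Pi:=\bigl\{w'\in\Omega:\dist(s'x_i+\tau'g_i,\{\ell_i\ge\lambda_i\})\le r_iT(w')\text{ for all }i\bigr\}.
\]
Each set $\{\ell_i\ge\lambda_i\}$ is an interval, so $\Pi$ is a polygon containing $w$. Choose a vertex $w^*$ with $\Psi^*:=\Psi(w^*,T(w^*))\ge\psi(w)$. By construction, $M_i(w^*,T(w^*))\ge\exp(\lambda_i/4-\Lambda\rho_i)$ for all $i$.

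The vertex $w^*$ is the intersection of two constraint lines. Each such line either bounds $\Omega$, or is determined by a label $(i,\lambda_i,\rho_i,\pm)$ and the single observation $(x_i,y_i,g_i)$. There are at most $(nK)^C\le e^{CK}$ pairs of labels.

Fix a pair of labels, and let $I$ be a set of two indices containing those that appear in it. With $w^*$ the intersection of the two lines, let
\[
Y:=e^{(n-2)\Psi^*}\prod_{i\in I}e^{\ell_i^*/4}\prod_{i\notin I}M_i(w^*,T(w^*)).
\]
Set $Y:=0$ if the labels do not determine a point of $\Omega$. The observations outside $I$ are independent of those in $I$, and $(1-\Psi^*)e^{\Psi^*}\le1$. Hence $\E Y\le C$ by (\ref{eq_sup}).

On the other hand, for the pair found above,
\[
\log Y\ge(n-2)\psi(w)+\tfrac14(C_1K-2n\psi(w)-1)-\Lambda(K+1)\ge(C_1/4-C)K.
\]
For large $C_1$, Markov's inequality and a union bound show that this has probability at most $\delta/2$. \qed

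\section{Proof of Theorem \ref{thm_any}}\label{app_any}

The function $H_\eta$ is quasi-convex. So $h(w)^2\le\sum_{j=1}^3h(w_j)^2$ when $w$ lies in the triangle with vertices $w_1,w_2,w_3$. By Carath\'eodory's theorem, (\ref{eq_a}) and (\ref{eq_b}), Lemma \ref{lem_plane} applies on the half-plane with $T(w)=\tau$ and either of
\[
\psi_1(w)=c\,h(s,\tau/2)^2,\qquad\psi_2(w)=\bigl(c\,h(w)^2-Ce^{-\kappa^2/2}\bigr)_+.
\]
Let $W:=\sup\{\ip G{Pv}_+/\norm{Pv}:v\in\F,\,Pv\ne0\}$. By Gaussian concentration, $W\le2\sqrt D$ with probability at least $1-\delta$.

Put $K=8\kappa^2D$. Apply Lemma \ref{lem_gordon}(a) to a countable dense subset of $\F$, with $U_v=\{F\le2n\psi(w)-CK\}$. If $W\le2\sqrt D$, the event on the right of that lemma yields a point $sx+\tau(g+u)\in U_v$ with $\norm u\le2\sqrt D$. Then $\sum_i\pi_i(u_i)\le K$, which Lemma \ref{lem_plane} excludes with probability $1-\delta$.

By continuity, $F(Av)\ge2n\psi(w)-CK$ on all of $\F$, with probability at least $1-4\delta$. Taking $\psi_1$ with $\kappa=1$ gives (\ref{eq_half}). Taking $\psi_2$ with $\kappa^2=2\log(e+n/D)$ gives (\ref{eq_log}). \qed

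\section{Proof of Theorem \ref{thm_exact}}

Let $D:=\omega(P\F)^2+\log^3(n/\delta)$ and $\kappa^2:=2\log n$, and keep $W$ from Appendix \ref{app_any}. Since $h^2\le2$, we may assume that $n/D$ exceeds a large constant.

\paragraph{Step 1: The optimal level.}
Condition on $(x,y)$. By (\ref{eq_sup}), $F$ is bounded below almost surely. Let $F_*:=\inf_{v\in\F}F(Av)\le0$. Choose a quantile $F_\delta\le0$ with $\Pb(F_*\le F_\delta)\ge1-\delta$ and $\Pb(F_*\ge F_\delta)\ge\delta$, and put $U:=\{F\le F_\delta\}$.

Call $v\in\F$ \emph{reachable} if $\dist(sx+\tau g,U)\le\ip G{Pv}_+$. For such $v$, write the nearest point of $U$ as $sx+\tau(g+u)$, with $u=0$ if $\tau=0$. We shall prove that, with probability at least $1-C\delta$,
\begin{equation}
\textstyle\sum_i\pi_i(u_i)\le CD\quad\text{for every reachable }v.\label{eq_budget}
\end{equation}
This saves the factor $\kappa^2$ lost in Appendix \ref{app_any}.

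Granting (\ref{eq_budget}), apply Lemma \ref{lem_plane} with $\psi_2$. Since $F\le0$ on $U$, every reachable $v$ has $h(v)^2<C_2D/n$, with unconditional probability $1-C\delta$. Now apply Lemma \ref{lem_gordon}(a) to the closed set $V=\{v\in\F:h(v)^2\ge C_2D/n\}$, and integrate over $(x,y)$. With probability $1-C\delta$, no $v\in V$ has $Av\in U$. As $A(\that-\ttrue)\in U$ whenever $F_*\le F_\delta$, the theorem follows.

To prove (\ref{eq_budget}), we may discard the event $W>2\sqrt D$, so that $\norm u\le2\sqrt D$. If $F_\delta=\inf F$, strict convexity shows that $U$ has at most one point $z^*$. A reachable $v$ with $\tau>0$ then forces $\dist(g,\mathrm{span}\{x,z^*\})\le2\sqrt D$, which has probability at most $\delta$. We therefore assume that $F_\delta>\inf F$. Then $U$ is the closure of $\{F<F_\delta\}$.

\paragraph{Step 2: A convex margin.}
Define
\begin{gather*}
\mathcal Q:=\{(\mu v,\mu z):\mu>0,\ v\in\F,\ F(z)<F_\delta,\ \mu\norm{Pv}\le1\},\\
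\Delta(g):=\inf_{(v,z)\in\mathcal Q}\bigl(\norm{sx+g-z}-\ip G{Pv}\bigr).
\end{gather*}
The set $\mathcal Q$ is convex. Hence $\Delta$ is convex and $1$-Lipschitz in $g$, and it is also $1$-Lipschitz in $G$.

If $F_*\ge F_\delta$, then $Av\ne z$ on $\mathcal Q$. So Lemma \ref{lem_gordon}(b) gives $\Pb(\Delta\ge0)\ge\delta/2$. By Gaussian concentration, with probability at least $1-\delta$,
\begin{equation}
\Delta(g)\ge-\lambda,\qquad\lambda:=4\sqrt{\log(2/\delta)}.\label{eq_lambda}
\end{equation}
By the hypotheses on $\G$, $v\in\F$ implies $v-Pv/2\in\F$. Consequently $(v,z)\in\mathcal Q$ implies $(2se+Pv,2z)\in\mathcal Q$, and hence
\begin{equation}
\Delta(2g')\le2\Delta(g')+W\qquad\text{for all }g'\in\R^n.\label{eq_double}
\end{equation}

\paragraph{Step 3: The perturbation is nearly a monotone map.}
For each integer $0\le j\le2\sqrt D$, let $\phi_j(g)$ minimize
\[
Q_j(\phi):=j\Delta(g-\phi)+\norm\phi^2/2.
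\]
This is the identity minus a proximal map, so it is monotone and $1$-Lipschitz. It satisfies $\phi_j\in j\,\partial\Delta(g-\phi_j)$, $\norm{\phi_j}\le j$ and $\Delta(g-\phi_j)\le\Delta(g)$. The subgradient inequality and (\ref{eq_double}), applied at $g'=g-\phi_j$, give
\begin{equation}
\ip{\phi_j}g\le j^2+j(\Delta(g)+W).\label{eq_df}
\end{equation}

Let $v$ be reachable with $u\ne0$. Taking $\mu=1/\tau$ in the definition of $\mathcal Q$ shows that
\[
\Delta(g')\le\norm{g'-g-u}-\norm u\qquad\text{for all }g'.
\]
In particular $\Delta(g)\le0$. For $j=\lfloor\norm u\rfloor$, we also get $Q_j(-ju/\norm u)\le-j^2/2$. On the event (\ref{eq_lambda}), the Lipschitz property gives $Q_j\ge-j\lambda-j^2/2$ everywhere. Since $Q_j$ is $1$-strongly convex,
\begin{equation}
\norm{u+\phi_j(g)}\le1+\sqrt{2j\lambda}.\label{eq_close}
\end{equation}

\paragraph{Step 4: Monotone maps have small cost.}
Fix $G$. If $\mathbb E_g\Delta>2\sqrt D$, then $\Delta(g)\le0$ has probability at most $\delta$, and otherwise every reachable $v$ has $u=0$. We may thus assume $\mathbb E_g\Delta\le2\sqrt D$. Then (\ref{eq_df}) gives $\E\ip{\phi_j}g\le CD$.

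Let $\varphi:\R\to\R$ be non-decreasing and Lipschitz. Since $g_1(\varphi(g_1)-\varphi(0))\ge0$,
\[
\min\{1,g_1^2\varphi(g_1)^2\}\le2g_1^2\varphi(0)^2+2g_1(\varphi(g_1)-\varphi(0)).
\]
Also $\varphi(0)^2\le2\E\varphi(g_1)^2$, because $|\varphi|\ge|\varphi(0)|$ on one side of $0$. Define
\[
R(u):=\Bigl(\sum\nolimits_i\min\{1,k_i^2u_i^2\}\Bigr)^{1/2}.
\]
The $i$th coordinate of $\phi_j$ is non-decreasing in $g_i$. Applying the last two inequalities to each coordinate, and using $k_i^2\le1+g_i^2$, we obtain
\[
\E R(\phi_j)^2\le5\E\norm{\phi_j}^2+2\E\ip{\phi_j}g\le CD.
\]
The function $\min\{1,k|a|\}$ is $\kappa$-Lipschitz in $a$ and $1$-Lipschitz in $k\in[1,\kappa]$. So $R(\phi_j)$ is a $(\kappa+1)$-Lipschitz function of $g$. By concentration and a union bound over $j$, with probability at least $1-\delta$,
\[
\max_jR(\phi_j)\le C\sqrt D+C\kappa\sqrt{\log(n/\delta)}\le C\sqrt D.
\]
Finally, $\kappa^2\lambda\le C\log^{3/2}(n/\delta)\le C\sqrt D$. Hence (\ref{eq_close}) gives
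\[
R(u)\le R(\phi_j)+\kappa(1+\sqrt{2j\lambda})\le C\sqrt D.
\]
Since $\sum_i\pi_i(u_i)=\norm u^2+R(u)^2$, this proves (\ref{eq_budget}). \qed

\section{Proof of Theorem \ref{thm_ball}}

Any $v\in\F$ with $\norm{S_\gamma v}>3t$ has $\max\{\tau,\gamma|s|\}>2t$. Scale it down until this maximum equals $T:=2t$, and let $V$ be the set of rescaled vectors. Scaling down preserves $F(Av)\le0$, by convexity. It thus suffices to show that $F(Av)>0$ on $V$.

The corresponding points $w$ lie on three segments. Take $\kappa=1$. On the segment $\tau=2t$, (\ref{eq_a}) gives $\Psi(w,T)\ge cr^2$. On the two segments $\gamma|s|=2t$, the same follows from (\ref{eq_c}) and (\ref{eq_adm}). So Lemma \ref{lem_plane} applies on each segment with the constant function $\psi=cr^2$.

On $V$ we have $Pv=PS_\gamma v$, $\norm{Pv}\le T$ and $\norm{S_\gamma v}\le\sqrt2T$. Therefore $\sup_V\ip G{Pv}_+/T$ is $1$-Lipschitz in $G$, and by Jensen's inequality its mean is at most $\sqrt2\,\omega(S_\gamma\F\setminus t\B)$. Arguing as in Appendix \ref{app_any}, with probability $1-C\delta$,
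\[
F(Av)\ge cnr^2-C\bigl(\omega(S_\gamma\F\setminus t\B)^2+\log(n/\delta)\bigr)>0\quad\text{on }V.\qquad\qed
\]

\section{Proof of Corollary \ref{cor_poisson} and Corollary \ref{cor_logit}}

The Sudakov--Fernique inequality and $\gamma\norm v\le\norm{S_\gamma v}\le\norm v$ give
\begin{equation}
\omega(S_\gamma\mathcal C\setminus t\B)\le\omega(\mathcal C\setminus t\B)/\gamma.\label{eq_squeeze}
\end{equation}
Below, $\mathrm{sign}(0):=1$.

\paragraph{Poisson regression.}
Here $H_\eta(u)^2=2-2\exp(-e^\eta(e^{u/2}-1)^2/2)$. Let $\varphi(x)=\min\{1,t^2e^{\beta x}\}$, which is non-decreasing. If $\norm v\ge t$, $x\ge1$ and $\mathrm{sign}(s)g\ge1$, then $|sx+\tau g|\ge t$. Hence $r^2\ge c\,\E[\varphi(x);x\ge1]\ge cJ(t)$.

On the other hand, $\mathbb E_gH_{\beta x}(tg)^2\le C\varphi(x)$. With $\sigma=(1+2/(3\gamma^2))^{-1/2}\le\min\{1,2\gamma\}$,
\[
\E[\varphi(x)e^{-x^2/(3\gamma^2)}]=\sigma\,\E\varphi(\sigma x)\le2\gamma\,\E\varphi(|x|)\le4\gamma J(t).
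\]
So (\ref{eq_adm}) holds for a small absolute $\gamma$. Apply Theorem \ref{thm_ball} and (\ref{eq_squeeze}).

\paragraph{Logistic regression.}
We have $H_\eta(u)^2\le Cu^2$ for all $\eta$, and $H_\eta(u)^2\ge c\min\{1,u^2\}$ for $|\eta|\le1$. Restricting to $\beta x\in[1/2,1]$ and $\mathrm{sign}(s)g\ge1$ gives
\begin{equation}
h(v)^2\ge(c/\beta)\min\{1,\norm{S_{1/\beta}v}^2\}.\label{eq_l1}
\end{equation}
For (b), take $\gamma=\gamma_1/\beta$. Then $r^2\ge ct^2/\beta$, while the left side of (\ref{eq_adm}) is at most $C\gamma_1t^2/\beta$. Choose a small absolute $\gamma_1$. Then apply Theorem \ref{thm_ball} and (\ref{eq_squeeze}), noting that $S_\gamma=S_{\gamma_1}S_{1/\beta}$.

For (a), let $\alpha$ be the angle between $\ttrue+v$ and $\ttrue$. In a plane containing both vectors, $\{x>0\ge\ip a{\ttrue+v}\}$ is a wedge of angle $\alpha$ adjoining the line $x=0$. Consider its part with radius at least $7$ and angle in $[\alpha/4,\alpha/2]$ from that line. This part has probability at least $c\alpha$, and $x\ge\alpha$ there. Hence
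\begin{equation}
h(v)^2\ge c\alpha\qquad\text{if }\alpha\ge1/\beta.\label{eq_l2}
\end{equation}
Now take $v=(I-P/2)(\theta-\ttrue)$, so that $h(v)^2\le r^2:=CD/n$ by (\ref{eq_half}). If $\beta r^2\ge c$, then (\ref{eq_l2}) gives $\alpha\le Cr^2$. Otherwise (\ref{eq_l1}) gives $|s|\le\beta/2$ and $\tau\le C\sqrt\beta\,r$, so $\alpha\le Cr/\sqrt\beta$. The angle between $\theta$ and $\ttrue$ is at most $2\alpha$. \qed

\section{Proof of Proposition \ref{prop_sharp}}

(a) Let $\ttrue=0$ and $e=e_p$, and put
\[
\G_1:=\{e_1+z:z\perp e_1,e_p,\ \norm z\le n^{1/4}/\sqrt p\}.
\]
Let $\G$ be the convex hull of $\{0\}\cup\G_1$. Then $\omega(P\F)\le1+n^{1/4}$. Write $g=Ae_1$. As $p\to\infty$, the columns $2,\dots,p-1$ of $A$ have $n$th singular value $(1+o(1))\sqrt p$. So $A\G_1\supseteq\{g+u:\norm u\le n^{1/4}/2\}$ with probability tending to one.

Choose $t$ with $\Pb(g_1>t)/t^2=10^{-3}n^{-1/2}$, so that $t^2\sim\log n$, and let $t'=t+1/t$. Consider the canonical GLM with
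\[
b(\eta)=\eta^2/(2n)+\log(1+e^{\lambda(\eta-t')}).
\]
Its response is a Gaussian variable of variance $1/n$ plus $\lambda$ times a Bernoulli variable. As $\lambda\to\infty$, we observe $y=N/\sqrt n$ with probability tending to one, where $N\sim N(0,I_n)$ is independent of $A$. Put
\[
z_i:=\min\{g_i,t\}+n^{1/4}N_i/(4\norm N).
\]
Since $\E(g_1-t)_+^2\le2\Pb(g_1>t)/t^2$, Markov's inequality gives $\norm{z-g}\le n^{1/4}/2$ with probability at least $0.96$. For large $n$, with probability at least $0.99$, we also have $\max_iz_i<t'$, $\ip Nz\ge n^{3/4}/5$ and $\norm z^2\le2n$. On these events,
\[
\lim_{\lambda\to\infty}F(z)=\norm z^2/(2n)-\ip Nz/\sqrt n<0.
\]
So for large $p$ and $\lambda$, some $v\in\G_1$ has $F(Av)<0$, and the maximizer over $\{0\}\cup\G_1$ lies in $\G_1$. At $\eta=t'$ the Bernoulli variable has mean $1/2$, so $H_0(t')\ge c$. Every $v\in\G_1$ therefore satisfies $h(v)^2\ge c\,\Pb(g_1>t')\ge ct^2/\sqrt n$.

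(b) Take logistic regression with $p=n+2$ and $\F=\{v:\tau\le s/\sqrt p\}$, so that $\omega(\F)\le2$. For large $\beta$, all labels agree with the signs of the $x_i$ with probability at least $0.9$. Choose $z$ orthogonal to $e,a_1,\dots,a_n$, with $\norm z=\beta/\sqrt p$. Then $v=\ttrue+z\in\F$ has $F(Av)<0$, and (\ref{eq_l2}) gives $h(v)^2\ge c/\sqrt n$.

(c) Take $b(\eta)=\log(1+e^{\eta-2\lambda})$, $\ttrue=\lambda(e_1+e_2)$ and
\[
\F=\{0\}\cup\{\lambda(e_1-e_2)/2+z:z\perp e_1,e_2,\ \norm z=1\}.
\]
If $\lambda\ge\sqrt p$, then $\omega(P\F)\le3$. Let $p\to\infty$ with $n$ fixed. With probability tending to one, some admissible $z$ satisfies $\ip{a_i}z=2y_i-1$ for all $i$. Indeed, the minimum-norm solution has norm tending to $0$, and we can add a vector from the kernel.

For the corresponding $v$, each observation with $a_{i1}=a_{i2}=1$ gains a positive constant in log-likelihood. The other observations have label $0$ with probability tending to one, and their total contribution tends to $0$. Hence $F(Av)<0$ with probability at least $0.9$. For a new observation with $a_1=a_2=1$, the true success probability is $1/2$, and $|\ip az|\ge1/2$ with probability at least $c$ by the Paley--Zygmund inequality. Thus $h(v)\ge c$. \qed

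\end{document}
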